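# A Square-Root Threshold for Localization of the Spline Eigenbasis on Uniformly Random Knots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Demmler–Reinsch basis of natural splines of fixed degree $2m-1$ on $n$ independent uniform knots, for indices in the range $\log n\ll k\ll n/\log n$. When $k=O(\sqrt n)$, the uniform distance from the $k$th basis function to the $k$th eigenfunction of the limiting differential operator has exact order $k/\sqrt n$ in probability. When $k\gg\sqrt n$, the basis function is exponentially localized around one random point, with decay rate asymptotic to $\pi^2k^2/(8m^2n)$. Within this range, the $k$th function therefore approximates its limit if and only if $k=o(\sqrt n)$, and it is bounded in probability if and only if $k=O(\sqrt n)$. The alternating parity found on equally spaced knots holds asymptotically below the threshold and fails for most indices above it.

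**Keywords:** Demmler–Reinsch basis; Random design; Localization of eigenvectors; Parity of eigenvectors; Spline smoothing

## 1. Introduction

The eigenfunctions of a smooth regular Sturm–Liouville problem resemble cosines in three ways. The $k$th one has $k-1$ zeros. If the problem is symmetric, they are alternately even and odd. Finally, they are uniformly bounded, so each is spread over the whole interval.

The spline counterpart of such a system is the Demmler–Reinsch basis, which diagonalizes the smoothing spline. Its leading members serve as a low-rank basis for scattered data [2, 17]. Demmler and Reinsch [6] proved the count of sign changes for arbitrary knots. Huang, Lin, Tzeng and Yuan [8] showed that, for cubic splines on equally spaced knots, the parity alternates as well. In regression, however, the knots are often a random sample. One then wants to know how far up the spectrum the resemblance to a Sturm–Liouville system extends. The count of sign changes cannot answer this, because it holds for every index.

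In this article, we show that on uniformly random knots the resemblance ends at index $\sqrt n$, for splines of every odd degree. We first fix the two bases to be compared.

**Definition 1.1.** Fix $m\ge1$, and let $x_1<\dots<x_n$ be an ordered sample of $n$ independent uniform points of $[0,1]$. The *Demmler–Reinsch basis* consists of the natural splines $f_1,\dots,f_n$ of degree $2m-1$ on these knots such that
$$
\frac1n\sum_{j=1}^n f_k(x_j)f_l(x_j)=\delta_{kl},\qquad \int_0^1f_k^{(m)}f_l^{(m)}=\lambda_k\delta_{kl},\qquad \lambda_1\le\dots\le\lambda_n .
$$
Let $\varphi_1,\varphi_2,\dots$ be the $L^2$-normalized eigenfunctions of $(-1)^m\varphi^{(2m)}=\lambda\varphi$ on $[0,1]$, with $\varphi^{(m)}=\dots=\varphi^{(2m-1)}=0$ at both ends. Write their eigenvalues as $L_1^{2m}\le L_2^{2m}\le\cdots$, with $L_k\ge0$. Set
$$
d_k=\min_\pm\|f_k\pm\varphi_k\|_\infty,\qquad
A_k(t)=\max_{t'\in[0,1],\ |t'-t|\le1/k}|f_k(t')|,\qquad
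\Gamma_k=\frac{\pi^2k^2}{8m^2n}.
$$

Thus $A_k$ is the local amplitude of $f_k$. For $k>m$, the knot values of $f_k$ form an eigenvector of $(-1)^m\mathbf Q\,[\,|x_j-x_l|^{2m-1}]\,\mathbf Q$, where $\mathbf Q$ projects away the polynomials of degree less than $m$. The matrix in [8] is the case of $m=2$ and equal spacing.

Our main result (Theorem 3.6) has two parts. If $\log n\ll k=O(\sqrt n)$, then $d_k$ has exact order $k/\sqrt n$ in probability. If $\sqrt n\ll k\ll n/\log n$, then with probability tending to one there is a point $t_k$ such that
$$
A_k(t)\approx e^{-\Gamma_k|t-t_k|},
$$
up to an arbitrarily small relative error in the rate and a factor polynomial in $k^2/n$. We then deduce the thresholds for consistency and boundedness (Corollary 4.1) and the loss of parity (Theorem 5.1). We do not treat non-uniform densities or the top of the spectrum, beyond a small multiple of $n/\log n$.

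The asymptotics of the eigenvalues $\lambda_k$ for regular designs are classical [16, 18]. For eigenvectors of empirical covariance operators with polynomially decaying eigenvalues, relative perturbation theory [9] applies when $k$ is below $\sqrt n$ by logarithmic factors. The closest earlier work concerns second-order operators, which correspond to $m=1$. The scale $\sqrt n$ for the disordered harmonic chain goes back to Matsuda and Ishii [11], with rigorous results in [1, 3]. The crossover for random Schrödinger operators is described in [7, 10, 14]. Localization for the random distance matrix $[\,|x_j-x_l|\,]$ was studied heuristically and numerically in [4]. We know of no corresponding result for cubic or higher-degree splines, where growing and decaying modes are coupled to the oscillating ones.

The proof adapts three known ideas: the weak-disorder expansion of the Prüfer amplitude [13], the removal of hyperbolic modes by a Schur complement [15], and the exclusion of double resonances by counting intervals [5]. A polynomial approximation in the spectral parameter makes all losses depend on $k^2/n$ rather than on $n$. This is why the threshold carries no logarithm.

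## 2. Preliminaries

In this section, we reduce the eigenvalue equation for a nearly uniform measure to one complex amplitude, and we record a martingale inequality. Constants $C,c$ and implied constants depend only on $m$ unless stated otherwise.

For a measure $\mu$ on $(0,L)$, consider
$$
(-1)^mf^{(2m)}=f\mu, \tag{2.1}
$$
$$
f^{(m)}=\dots=f^{(2m-1)}=0\quad\text{at $0$ and at $L$}. \tag{2.2}
$$
For positive $\mu$, the *eigenvalues of $\mu$* are those of the form $\int (f^{(m)})^2$ relative to $\int f^2\,d\mu$ on $H^m(0,L)$, in increasing order. Problem (2.1)–(2.2) has a nonzero solution exactly when $1$ is an eigenvalue. If $1$ is the $k$th eigenvalue, we say that $\mu$ has *index* $k$. For example, Lebesgue measure on $(0,L_k)$ has index $k$ when $k>m$.

**Definition 2.1.** A complex measure $\mu$ is *$\eta$-flat* if $|\mu(I)-|I||\le\eta$ and $|\mu|(I)\le3$ for every interval $I$ of length at most $1$.

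Let $\mathcal Z=\{\zeta:\zeta^{2m}=(-1)^m\}$. This set consists of $\pm i$, a set $\mathcal U$ of $m-1$ roots with positive real part, and $-\mathcal U$. Put
$$
\kappa=\sum_{\zeta\in\mathcal U}\zeta\in\mathbb R,\qquad \rho=\min_{\zeta\in\mathcal U}\operatorname{Re}\zeta,\qquad \chi(s)=\eta+e^{-\rho s},
$$
with $\rho=1$ if $m=1$. The *state* of a solution of (2.1) is the vector $a=(a_\zeta)_{\zeta\in\mathcal Z}$ given by
$$
a_\zeta=\frac1{2m}\sum_{l=0}^{2m-1}\zeta^{-l}f^{(l)},\qquad\text{so that}\qquad f^{(l)}=\sum_\zeta\zeta^la_\zeta .
$$
Write $u$ and $v$ for the parts of $a$ indexed by $\mathcal U$ and $-\mathcal U$. With $dW=d\mu-ds$, equation (2.1) becomes
$$
da=Da\,ds+Ea\,dW,\qquad D=\operatorname{diag}(\zeta),\quad E=\tfrac1{2m}D\mathbf 1\mathbf 1^{\top}. \tag{2.3}
$$
The matrix $E$ has rank one, and $E^2=0$.

**Lemma 2.2.** *Let $\mu$ be $\eta$-flat, with $\eta$ small. The transfer matrix of (2.3) from $s$ to $s+r$ is $e^{rD}+O(\eta)$ for $|r|\le10$. If $I\ni s$ is an interval with $1\le|I|\le10$, then every solution satisfies*
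$$
\max_I|f|^2\asymp\int_I|f|^2\asymp|a(s)|^2,\qquad \int_I|f|^2\,dW=O(\eta)|a(s)|^2 .
$$

*Proof.* By Gronwall's inequality, transfer matrices over such intervals are bounded and have bounded variation. Apply variation of constants and integrate by parts, using $W(J)=O(\eta)$ for all subintervals $J$. This gives the first claim. The others follow from the linear independence of the functions $e^{\zeta s}$ and one more integration by parts. ∎

**Lemma 2.3.** *Write $X=(x,x')$. Let $A$ be diagonal, with real parts at least $0$ on $x$ and at most $-\rho$ on $x'$. Suppose that $X(s+r)=(e^{rA}+O(\eta))X(s)$ for $0\le r\le1$, that $x(0)\ne0$, and that $|x'(0)|\le K|x(0)|$. If $\eta$ is small in terms of $K$, then $x(s)\ne0$ and $|x'(s)|\le C_K\chi(s)|x(s)|$.*

*Proof.* Let $Q=|x'|/|x|$. As long as $Q(s)\le K+1$, we have $x(s+r)\ne0$ and $Q(s+r)\le e^{-\rho r}Q(s)+C_K\eta$. Iteration preserves the bound $K+1$ and gives the claim. ∎

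**Definition 2.4.** For $0\le j<m$, let $g_j$ solve (2.1) with $g_j^{(l)}(0)=\delta_{jl}$ for $0\le l<2m$, and let $a^j$ be its state. Set
$$
\Xi=c_0e^{-\kappa s}\,a^0\wedge\dots\wedge a^{m-2},\qquad \Theta=c_0e^{-\kappa s}\,a^0\wedge\dots\wedge a^{m-1}.
$$
Their coordinates are minors indexed by subsets of $\mathcal Z$. Let $\xi$ be the coordinate of $\Xi$ indexed by $\mathcal U$. Let $z_\pm$ be the coordinate of $\Theta$ indexed by $\mathcal U\cup\{\pm i\}$, with $\pm i$ listed last. Choose $c_0$ so that $\xi(0)=1$, and put
$$
b=z_+/\xi,\qquad \theta_0=\arg b(0).
$$

At $s=0$, all these minors are nonzero multiples of Vandermonde determinants. If $\mu$ is real, then $\overline{a^j_\zeta}=a^j_{\bar\zeta}$, so $\xi$ is real and $z_-=\overline{z_+}$. For $m=1$, we have $\Xi=\xi=1$.

Since $E$ has rank one, both $X=\Xi$ and $X=\Theta$ solve a linear equation
$$
dX=AX\,ds+FX(s-)\,dW, \tag{2.4}
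$$
where $A+\kappa I$ and $F$ are the additive compounds of $D$ and $E$. The matrix $A$ is diagonal. Its entry is $0$ at $\xi$ and $\pm i$ at $z_\pm$, and all its other entries have real part at most $-\rho$. With $\kappa'=\kappa/(2m)$,
$$
F_{\xi\xi}=\kappa',\qquad F_{z_+z_+}=\kappa'+\frac{i}{2m},\qquad F_{z_+z_-}=\frac i{2m}. \tag{2.5}
$$

**Lemma 2.5.** *Let $\mu$ be $\eta$-flat on $(0,L)$, with $\eta$ small.*

1. *We have $\xi\ne0$ and $(z_+,z_-)\ne0$. The other coordinates of $\Xi(s)$ are $O(\chi(s))|\xi|$, and those of $\Theta(s)$ are $O(\chi(s))(|z_+|+|z_-|)$.*
2. *If $\mu$ is positive, then $\xi>0$, and $\log b$ has a branch with $\operatorname{Im}\log b(0)=\theta_0$ and $\log b(s+r)=\log b(s)+ir+O(\eta)$ for $0\le r\le1$.*
3. *Suppose also that $L$ is large and that $f\ne0$ is a real solution of (2.1)–(2.2). Then the eigenvalue $1$ is simple, and for a real constant $p\neq0$,*
$$
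|u(s)|\le C\chi(L-s)|a_i(s)|,\qquad |v(s)|\le C\chi(s)|a_i(s)|,\qquad a_i(s)=p\,b(s)\bigl(1+O(\chi(L))\bigr).
$$

*Proof.* Statement (1) follows from Lemmas 2.2 and 2.3. Statement (2) follows from (1) and Lemma 2.2.

For (3), a state satisfying the boundary conditions and supported on $-\mathcal U$ is zero, by Vandermonde's determinant. Hence
$$
|v(0)|\le C\bigl(|u(0)|+|a_i(0)|\bigr),\qquad |u(L)|\le C\bigl(|v(L)|+|a_i(L)|\bigr), \tag{2.6}
$$
where the second bound follows by reflection. Lemma 2.3, applied from each end, gives
$$
|v|\le C\chi(s)(|u|+|a_i|),\qquad |u|\le C\chi(L-s)(|v|+|a_i|).
$$
The product $\chi(s)\chi(L-s)=O(\chi(L))$ is small, so the first two estimates follow. In particular, $a_i$ never vanishes.

Write $f=\sum_{j<m}p_jg_j$ and $p=p_{m-1}$. Then $\Xi\wedge a=p\,\Theta$. The coordinate indexed by $\mathcal U\cup\{i\}$ gives $pz_+=\xi a_i+O(\chi(s))\,\xi|u|$. This proves the third estimate and shows that $p\ne0$. A two-dimensional eigenspace would contain a nonzero solution with $p=0$, so the eigenvalue is simple. ∎

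For positive flat $\mu$, define the *phase* $\Psi(\mu)=\operatorname{Im}\log b(L)$. The next lemma reads the index from the phase.

**Lemma 2.6.** *We have $L_k=\pi k+\mathrm{const}+o(1)$. Moreover, let $\eta$ be small, let $L$ be large, and put $\bar\chi=\chi(L/2)$.*

1. *If a positive $\eta$-flat measure $\mu$ has index $k$, then $\Psi(\mu)=\theta_0+L_k+O(\bar\chi)$.*
2. *There is a constant $C_0$ with the following property. Suppose that $L_k\ge L/2$, that $w\mu$ is positive and $\eta$-flat for $w_1\le w\le w_2$, and that*
$$
\Psi(w_1\mu)+C_0\bar\chi\le\theta_0+L_k\le\Psi(w_2\mu)-C_0\bar\chi .
$$
*Then $w\mu$ has index $k$ for some $w\in[w_1,w_2]$.*

*Proof.* The real number $\Delta=\det[g_j^{(l)}(L)]_{0\le j<m\le l<2m}$ vanishes exactly when $1$ is an eigenvalue. By the Cauchy–Binet formula, $e^{-\kappa L}\Delta$ is a combination of the coordinates of $\Theta(L)$ with fixed nonzero coefficients. The terms containing $z_+$ and $z_-$ are conjugate. By Lemma 2.5, there is a constant $\psi$ such that $\Delta$ is a positive multiple of
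$$
\sin(\Psi-\psi)+O(\chi(L)). \tag{2.7}
$$
For Lebesgue measure, $\Psi=\theta_0+L$, and the error in (2.7) is a finite sum of decaying exponentials in $L$. Its derivative is therefore also $O(e^{-\rho L})$. Thus, for large $L$, there is exactly one zero near each point of $\psi-\theta_0+\pi\mathbb Z$, and there are no others. These eigenvalues are simple. This gives the formula for $L_k$, and shows that $\theta_0+L_k$ is within $O(e^{-\rho L_k})$ of $\psi+\pi\mathbb Z$.

*Statement (1).* Let $r(t)^{2m}$ be the $k$th eigenvalue of $\mu_t=(1-t)\,ds+t\mu$. It is continuous in $t\in[0,1]$ by the min–max principle, and $r(1)=1$. The dilated measure $I\mapsto r\mu_t(I/r)$ on $(0,rL)$ has index $k$, and it is $4\eta$-flat while $\frac12\le r\le2$. Its phase is continuous in $t$ and, by (2.7), stays within $O(\bar\chi)$ of one fixed point of $\psi+\pi\mathbb Z$. By Lemma 2.5(2), this phase also equals $rL(1+O(\eta))+O(1)$. Hence $r$ never leaves $(\frac12,2)$. At $t=0$, the phase is $\theta_0+L_k$.

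*Statement (2).* Choose a subinterval on which the phase passes from $\theta_0+L_k-C_0\bar\chi$ to $\theta_0+L_k+C_0\bar\chi$ and stays between these values. If $C_0$ is large, then $\Delta$ changes sign there by (2.7). At a zero of $\Delta$, the index is $k$ by (1). ∎

**Lemma 2.7.** *Let $\mathcal N$ be a Poisson process of rate $1/\omega$, and let $W(s)=\omega\mathcal N(s)-s$. Let $\phi$ be predictable with $|\phi|=O(1)$, let $\sigma$ be a stopping time, and let $0<\alpha\le1/\omega$ and $h>0$. With probability at least $1-4e^{-h}$,*
$$
\Bigl|\int_\sigma^s\phi\,dW\Bigr|\le C\Bigl(\alpha\omega(s-\sigma)+\frac h\alpha\Bigr)\qquad\text{for all }s\ge\sigma .
$$

*Proof.* For real $\phi$, the process $\exp\bigl(\pm\alpha\int_\sigma^s\phi\,dW-C\alpha^2\omega(s-\sigma)\bigr)$ is a supermartingale. Apply the maximal inequality to the real and imaginary parts of the integral. ∎

## 3. Main Theorem

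Throughout this section, $k$ is large and $k\log n/n$ is small. Put
$$
\omega=\frac{L_k}n,\qquad \Lambda=\omega L_k\sim\frac{\pi^2k^2}n,\qquad \gamma=\frac{\omega}{8m^2}.
$$
Let $s_1<s_2<\cdots$ be a Poisson process of rate $1/\omega$, and put $s_0=0$ and $L=s_{n+1}$. The points $s_j/L$, for $1\le j\le n$, form an ordered uniform sample, so we may take $x_j=s_j/L$. For $\nu\in\mathbb C$, define
$$
\mu_\nu=\Bigl(1+\frac{\nu}{L_k}\Bigr)\omega\sum_{j\ge1}\delta_{s_j},\qquad dW_\nu=d\mu_\nu-ds,\qquad W=W_0 .
$$
A subscript $\nu$ refers to this measure. There is a unique real $\nu_k$ for which the restriction of $\mu_{\nu_k}$ to $(0,L)$ has index $k$. The corresponding solution is $f_k(s/L)$, and from now on $a$ denotes its state. Values at the points $s_j$ are taken as left limits. A single atom changes $b$ only by a factor $1+O(\omega)$.

Let $\eta=C\sqrt{\omega\log n}$, and let $\mathcal F$ be the event that $\mu_0$ is $\eta$-flat on $(0,2L_k)$. Apply Lemma 2.7 on unit intervals, with $\alpha=\sqrt{\log n/\omega}$ and $h=4\log n$. For a suitable $C$, this gives $\mathbb P(\mathcal F)\ge1-n^{-2}$. On $\mathcal F$,
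$$
L=L_k+\omega-W(L)=L_k(1+O(\eta)). \tag{3.1}
$$

We consider $|\nu|\le8R$, where $R$ will be a constant multiple of $\sqrt\Lambda$ or of $\Lambda$, and we put $q=\omega+R/L_k$. Then $q=o(\eta)$. Hence, for large $n$, the measure $\mu_\nu$ is $2\eta$-flat wherever $\mu_0$ is $\eta$-flat. If $\mathcal F$ holds and $|\nu_k|\le R$, Lemmas 2.2 and 2.5 give
$$
A_k(t)\asymp|a(Lt)|\asymp|p\,b_{\nu_k}(Lt)|,\qquad
\frac1L\int_0^L|a|^2\asymp\int_0^1f_k^2=1+O(\eta). \tag{3.2}
$$

The reflection $s\mapsto L-s$ preserves the law of the first $n+1$ gaps. Every estimate below therefore also holds starting from the right end.

**Lemma 3.1.** *Fix a real $\nu$ with $|\nu|\le R$. There are predictable $\phi,\phi'=O(1)$ such that, whenever $\sigma\le s$ and $\mu_0$ is $\eta$-flat on $(0,s)$,*
$$
\log\frac{b_\nu(s)}{b_\nu(\sigma)}=\Bigl[\gamma+i+\frac i{2m}\Bigl(\frac\nu{L_k}-\kappa'\omega\Bigr)\Bigr](s-\sigma)+\int_\sigma^s\phi\,dW+O\bigl(q+q\eta(s-\sigma)\bigr),
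$$
$$
\log\frac{\xi_0(s)}{\xi_0(\sigma)}=\int_\sigma^s\phi'\,dW+O\bigl(\omega(1+s-\sigma)\bigr).
$$

*Proof.* We set the integrands to zero once flatness has failed. Let $x$ be $\xi$ or $z_+$, and let $\theta=\arg b$. By (2.4), (2.5) and Lemma 2.5, we have $dx=x(s-)(A_{xx}\,ds+\beta\,dW_\nu)$, where
$$
\beta=\kappa'+O(\chi)\ \text{ for }\xi,\qquad
\beta=\kappa'+\beta_0+O(\chi)\ \text{ for }z_+,\qquad
\beta_0=\frac i{2m}\bigl(1+e^{-2i\theta}\bigr).
$$
Each atom has mass $w=\omega(1+\nu/L_k)$. Hence
$$
d\log x=\Bigl[A_{xx}+\frac{\log(1+w\beta)}\omega-\beta\Bigr]ds+\frac{\log(1+w\beta)}\omega\,dW .
$$
The bracket equals $A_{xx}+\nu\beta/L_k-\omega\beta^2/2+O(q^2)$. This proves the formula for $\xi_0$. Subtracting the two equations, the drift of $\log b$ is
$$
i+\Bigl(\frac\nu{L_k}-\kappa'\omega\Bigr)\beta_0-\frac\omega2\beta_0^2+O(q\chi).
$$
By Lemma 2.5(2), the integrals of $e^{-2i\theta}$ and $e^{-4i\theta}$ over any interval of length $\pi$ are $O(\eta)$. Within the stated error, we may therefore replace $\beta_0$ by $i/(2m)$ and $\beta_0^2$ by $-1/(4m^2)$. ∎

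**Lemma 3.2.**

1. *If $\Lambda$ is bounded and $k/\log n\to\infty$, then $\nu_k$ and $L-L_k$ are $O_P(\sqrt\Lambda)$.*
2. *There is a constant $K_0$ such that $\mathbb P(\mathcal F,\ |\nu_k|>K_0\Lambda)\le Ce^{-2\Lambda}$ whenever $\Lambda\ge1$.*

*Proof.* On $\mathcal F$, Lemma 3.1 and (3.1) give, for $\nu=\pm R$,
$$
\Psi(\mu_\nu)-\theta_0-L_k=\frac\nu{2m}\bigl(1+O(\eta+1/k)\bigr)-W(L)+\operatorname{Im}\int_0^L\phi\,dW+O(\Lambda).
$$
In case (1), Lemma 2.7 with $\alpha=\Lambda^{-1/2}$ shows that both martingale terms are $O_P(\sqrt\Lambda)$. Also $\bar\chi=o(\sqrt\Lambda)$, because $k/\log n\to\infty$. In case (2), take $\alpha=1$ and $h=2\Lambda$. Both terms are then $O(\Lambda)$ outside an event of probability $Ce^{-2\Lambda}$. Now apply Lemma 2.6(2), with $R$ a large multiple of $\sqrt\Lambda$ or of $\Lambda$, respectively. ∎

Since $\nu_k$ is random, we also need estimates that hold for all $\nu$ at once.

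**Lemma 3.3.** *Fix indices $j<j'$ and a number $h\ge1$. Put $\sigma=s_j$, $\sigma'=s_{j'}$ and $H=h+q(\sigma'-\sigma)$. Outside an event of probability $Ce^{-h}$, if $\mu_0$ is $\eta$-flat on $(0,\sigma')$, then the following hold for all $s\in[\sigma,\sigma']$ and all $|\nu|\le2R$.*

1. *For complex $\nu$, $\ \max_\pm|z_\pm(s)/\xi(s)|\le e^{CH}\max_\pm|z_\pm(\sigma)/\xi(\sigma)|$.*
2. *For real $\nu$, $\ |b_\nu(\sigma')|\le e^{CH}|b_\nu(s)|$.*

*Proof.* Let $T_\nu(s,\sigma)$ be the transfer matrix of (2.4), for either $\Xi$ or $\Theta$. The generator applied to $|X|^2$ is
$$
2\operatorname{Re}\Bigl\langle X,\Bigl(A+\frac\nu{L_k}F\Bigr)X\Bigr\rangle+\omega\Bigl|1+\frac\nu{L_k}\Bigr|^2|FX|^2\le Cq|X|^2 . \tag{3.3}
$$
Hence the average of $e^{-Cq(s-\sigma)}\|T_\nu(s,\sigma)\|_{\mathrm{HS}}^2$ over the disc $|\nu|\le8R$ is a nonnegative supermartingale. The entries of $T_\nu$ are polynomials in $\nu$. The maximal inequality and the sub-mean-value property therefore give, outside an event of probability $Ce^{-h}$,
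$$
\|T_\nu(s,\sigma)\|\le e^{CH}\qquad(\sigma\le s\le\sigma',\ |\nu|\le4R).
$$
The same bound holds for $T_\nu(\sigma',s)$. Indeed, as $s$ decreases, its transpose solves (2.4) with $F^\top$ in place of $F$, driven by the reversed gaps.

By Lemma 2.5(1), the function $\nu\mapsto\log|\xi_\nu(s)/\xi_\nu(\sigma)|$ is harmonic and at most $CH$ on $|\nu|<4R$. At $\nu=0$ it is at least $-CH$, by Lemmas 3.1 and 2.7, outside a further event of probability $Ce^{-h}$. Harnack's inequality bounds its absolute value by $CH$ on $|\nu|\le2R$. Both statements now follow, since $|\Theta|\asymp|z_+|+|z_-|$. ∎

**Lemma 3.4.** *Suppose that $\Lambda$ is bounded, that $k\to\infty$, and that $R=K\sqrt\Lambda$. For each $\epsilon>0$ there is a constant $C_1$, depending also on $K$ and on the bound for $\Lambda$, with the following property. Fix $\delta\in(0,2]$ with $\delta\Lambda\le1/C_1$. For large $n$, with probability at least $1-\epsilon$, all real $|\nu|\le R$ and all $s\le\delta L_k$ satisfy*
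$$
\Bigl|\log\frac{b_\nu(s)}{b(0)}-is-Y_\nu(s)\Bigr|\le C_1(\delta\Lambda+\sqrt\omega),\qquad |Y_\nu(s)|\le C_1\sqrt{\delta\Lambda},
$$
*where*
$$
Y_\nu(s)=\frac i{2m}\Bigl(\frac{\nu s}{L_k}+\int_0^s\bigl(1+e^{-2i(r+\theta_0)}\bigr)dW(r)\Bigr).
$$

*Proof.* Here constants may depend on $K$ and on the bound for $\Lambda$. Let $\nu$ be complex with $|\nu|\le2R$. We have $dW_\nu=(1+\nu/L_k)\,dW+(\nu/L_k)\,ds$. For predictable $\phi$, Doob's inequality gives
$$
\mathbb E\sup_{s\le\delta L_k}\Bigl|\int_0^s\phi\,dW_\nu\Bigr|^2\le C\delta\Lambda\,\sup_s\mathbb E|\phi(s)|^2 . \tag{3.4}
$$
By (3.3), $\mathbb E|X_\nu(s)|^2\le C$ for $s\le2L_k$. Variation of constants and (3.4) then give $\mathbb E|X_\nu(s)-e^{sA}X(0)|^2\le C\delta\Lambda$ for $s\le\delta L_k$.

For $x=\xi$ or $x=z_+$, we have the exact identity
$$
e^{-sA_{xx}}x(s)=x(0)+\int_0^se^{-rA_{xx}}(FX_\nu(r-))_x\,dW_\nu(r).
$$
Replace $X_\nu(r-)$ by $e^{rA}X(0)$. By (3.4), the supremum of the resulting error over $s$ has mean square at most $C(\delta\Lambda)^2$. The error is a polynomial in $\nu$, so the sub-mean-value property gives the same bound for its supremum over $|\nu|\le R$.

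Now use (2.5). The decaying coordinates of $e^{rA}X(0)$ contribute $O(\sqrt\omega)$ in root mean square. So do the terms $(\nu/L_k)\int O(1)\,dW$ and $(\nu/L_k)\int e^{-2ir}dr$. Up to these errors,
$$
\xi_\nu(s)=1+\kappa'\Bigl(W(s)+\frac{\nu s}{L_k}\Bigr),\qquad
\frac{e^{-is}z_{+,\nu}(s)}{z_+(0)}=1+\kappa'\Bigl(W(s)+\frac{\nu s}{L_k}\Bigr)+Y_\nu(s).
$$
The first-order terms have supremum $O(\sqrt{\delta\Lambda})$ in root mean square. Apply Markov's inequality and take logarithms. ∎

**Lemma 3.5.** *Let $\mathcal B^-$ and $\mathcal B^+$ be independent random sets, each a union of at most $d$ compact intervals. If $\mathbb P(\nu\in\mathcal B^\pm)\le p_0$ for every $\nu$, then $\mathbb P(\mathcal B^-\cap\mathcal B^+\ne\emptyset)\le2dp_0$.*

*Proof.* If the sets meet, then a left endpoint of a component of one lies in the other. Condition on the first set and sum over its endpoints, and then exchange the roles of the sets. ∎

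**Theorem 3.6.** *Fix $m\ge1$, and let the knots be $n$ independent uniform points of $[0,1]$. Then the following statements hold.*

1. *Let $k=k(n)$ satisfy $k/\log n\to\infty$ and $k=O(\sqrt n)$. For each $\epsilon>0$ there is a constant $C$ such that, for all large $n$,*
$$
\mathbb P\Bigl(\frac{k}{C\sqrt n}\le d_k\le\frac{Ck}{\sqrt n}\Bigr)\ge1-\epsilon .
$$
2. *For each $\epsilon>0$ there are $C,\delta>0$, depending only on $m$ and $\epsilon$, with the following property. Suppose that*
$$
C\sqrt n\le k\le\frac{\delta n}{\log n},\qquad \log\frac{k^2}n\le h\le\frac{k^2}n .
$$
*With probability at least $1-e^{-h}-n^{-2}$, there is a point $t_k\in[0,1]$ such that*
$$
\bigl|\log A_k(t)+\Gamma_k|t-t_k|\bigr|\le\epsilon\,\Gamma_k|t-t_k|+Ch\qquad\text{for all }t\in[0,1].
$$

*Proof.* We work on $\mathcal F$.

*Statement (1).* By Lemma 3.2(1), we may assume that $|\nu_k|\le R=K\sqrt\Lambda$, at the cost of a probability that is small when $K$ is large. Note that $\eta=o(\sqrt\Lambda)$, and that $e^{-cL_k}=o(\sqrt\Lambda)$ for every $c>0$.

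We begin with the upper bound. By passing to subsequences, we may assume that $\Lambda$ converges. Suppose first that $\Lambda\to0$. Let $a^*$ be the state of $\varphi_k(s/L_k)$, and rescale $a$ and $a^*$ so that $p=1$ in Lemma 2.5(3). For $0\le s\le L_k$, put $\tilde a(s)=a(Ls/L_k)-a^*(s)$.

Lemma 3.4 with $\delta=2$, together with $L-L_k=O_P(\sqrt\Lambda)$, gives $\sup|\tilde a_i|=O_P(\sqrt\Lambda)$. In particular, both states are bounded with probability tending to one. By Lemma 2.2 and (3.1), $\tilde a(s+r)=e^{rD}\tilde a(s)+O(\eta)$ for $|r|\le1$. Hence
$$
|\tilde v(s)|\le e^{-\rho s}|\tilde v(0)|+C\eta,\qquad |\tilde u(s)|\le e^{-\rho(L_k-s)}|\tilde u(L_k)|+C\eta .
$$
The difference $\tilde a$ satisfies the boundary conditions, so (2.6) applies to it. It follows that
$$
\sup|\tilde a|\le C(\sup|\tilde a_i|+\eta)=O_P(\sqrt\Lambda).
$$
Restoring the normalizations by (3.2) gives $d_k=O_P(\sqrt\Lambda)$.

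Suppose next that $\Lambda$ has a positive limit. Lemma 3.3(1) on $[0,L]$ gives $\sup|a|=O_P(1)|a(0)|$. Lemma 3.4 with a small $\delta$ shows that, with probability close to one, $|a(s)|$ is comparable to $|a(0)|$ on $[0,\delta L_k]$. By (3.2), $|a(0)|=O_P(1)$, and so $\|f_k\|_\infty=O_P(1)$. Also $\|\varphi_k\|_\infty=O(1)$, by Lemma 2.5(3) with $\eta=0$. Thus $d_k=O_P(1)$, as required.

For the lower bound, let $\delta\le\frac12$ and $S=\delta L_k$. By Lemma 3.4, with probability close to one,
$$
\log\frac{|b_{\nu_k}(S)|}{|b_{\nu_k}(S/2)|}=\frac1{2m}\int_{S/2}^S\sin(2r+2\theta_0)\,dW(r)+O\bigl(C_1(\delta\Lambda+\sqrt\omega)\bigr). \tag{3.5}
$$
The first term does not involve $\nu_k$. By the central limit theorem for Poisson integrals, it is asymptotically normal with variance $\delta\Lambda/(16m^2)$. Choose $\delta$ small. Then the left side of (3.5) has absolute value at least $c_1\sqrt\Lambda$ with probability close to one, for some $c_1>0$.

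On the other hand, for $s\in\{S/2,S\}$, Lemma 2.5(3) gives
$$
\max_{|s'-s|\le\pi}|f_k(s'/L)|=2|p\,b_{\nu_k}(s)|\bigl(1+o(\sqrt\Lambda)\bigr).
$$
The two corresponding maxima of $|\varphi_k|$ are bounded below, and their ratio is $1+o(\sqrt\Lambda)$. If $d_k$ is smaller than a suitable constant, the left side of (3.5) is therefore $O(d_k)+o(\sqrt\Lambda)$. Hence $d_k\ge c_2\sqrt\Lambda$ with probability close to one, for some $c_2>0$.

*Statement (2).* We may assume that $\epsilon<\frac12$, and we let constants depend on $\epsilon$. Take $R=K_0\Lambda$, so that $q\asymp\omega$. Since $k^2/n$ is large, $h\le\Lambda\le e^{2h}$. By Lemma 3.2(2), we may assume that $|\nu_k|\le R$.

Let $J=\lceil\Lambda\rceil$. For $0\le r\le J$, put $j_r=\lfloor r(n+1)/J\rfloor$ and $\sigma_r=s_{j_r}$. By flatness, each block $[\sigma_r,\sigma_{r+1}]$ has length $O(1/\omega)$. Apply Lemma 3.3, with $4h$ in place of $h$, to every block and in both directions. Outside an event of probability $C\Lambda e^{-4h}$, we obtain
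$$
\bigl|\log|a(s)|-\log|a(s')|\bigr|\le Ch\qquad\text{whenever $s$ and $s'$ lie in the same block}. \tag{3.6}
$$

We next control the growth across blocks for a fixed $\nu$. Let $G_r(\nu)$ be the value of $z_+z_-/\xi^2$ at $\sigma_r$. If $\mu_0$ is flat on $(0,\sigma_r)$, this function is analytic on $|\nu|\le2R$ and equals $|b_\nu(\sigma_r)|^2$ for real $\nu$. The function $G_0$ is a positive constant. Call a sequence $(G_0,\dots,G_r)$ *$B$-regular* if its terms are positive and, for all $0\le r_1<r_2\le r$,
$$
\Bigl|\tfrac12\log\frac{G_{r_2}}{G_{r_1}}-\gamma(\sigma_{r_2}-\sigma_{r_1})\Bigr|<\frac\epsilon2\gamma(\sigma_{r_2}-\sigma_{r_1})+Bh . \tag{3.7}
$$
Use Lemma 3.1, and Lemma 2.7 with $\alpha$ a small multiple of $\epsilon$. If $\delta$ is small, then so is $\eta$, and the error $q\eta(s-\sigma)$ is absorbed in (3.7). We obtain a constant $B$ such that, for each fixed $\nu\in[-R,R]$,
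$$
\mathbb P\bigl(\mu_0\text{ is $\eta$-flat on }(0,\sigma_r)\text{ and }(G_0(\nu),\dots,G_r(\nu))\text{ is not $B$-regular}\bigr)\le4Je^{-20h}. \tag{3.8}
$$

We now pass to all $\nu$. Let $\mathcal E_r$ be the event that $\mu_0$ is $\eta$-flat on $(0,\sigma_r)$ and that $|G_{r'}(\nu)|\le e^{C_2\Lambda}$ for all $r'\le r$ and all complex $|\nu|\le2R$. This event depends only on the first $j_r$ gaps. Apply Lemma 3.3(1) on $[0,L]$ with $2\Lambda$ in place of $h$. For a suitable $C_2$, all the events $\mathcal E_r$ then hold on $\mathcal F$, outside an event of probability $Ce^{-2\Lambda}$.

On $\mathcal E_r$, let $P_{r'}$ be the Taylor polynomial of $G_{r'}$ at $0$ of degree $\lceil C_3\Lambda\rceil$. If $C_3$ is large, Cauchy's estimates give
$$
|G_{r'}-P_{r'}|\le\tfrac1{10}G_0\,e^{-2(B+2)\Lambda}\qquad\text{on }[-R,R].
$$
By (3.7) with $r_1=0$, every term of a $(B+2)$-regular sequence is at least $G_0e^{-2(B+2)\Lambda}$. Consequently, at each $\nu\in[-R,R]$,
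$$
(G_{r'})\text{ is $B$-regular}\ \Longrightarrow\ (P_{r'})\text{ is $(B+1)$-regular}\ \Longrightarrow\ (G_{r'})\text{ is $(B+2)$-regular}. \tag{3.9}
$$

On $\mathcal E_r$, let $\mathcal B_r^-$ be the set of $\nu\in[-R,R]$ at which $(P_0,\dots,P_r)$ is not $(B+1)$-regular. Off $\mathcal E_r$, let it be empty. Regularity is a system of $O(\Lambda^2)$ strict polynomial inequalities of degree $O(\Lambda)$. Thus $\mathcal B^-_r$ is a union of $O(\Lambda^3)$ compact intervals. By (3.8) and (3.9), it contains any fixed $\nu$ with probability at most $4Je^{-20h}$.

Define $\mathcal B_r^+$ in the same way from the right end, using the points $\sigma_J,\sigma_{J-1},\dots,\sigma_r$. It depends only on the gaps after $j_r$, so it is independent of $\mathcal B_r^-$. By Lemma 3.5,
$$
\mathbb P\bigl(\mathcal B_r^-\cap\mathcal B_r^+\ne\emptyset\text{ for some }r\bigr)\le C\Lambda^5e^{-20h}.
$$
Apart from the complement of $\mathcal F$, all the excluded events together have probability at most $Ce^{-2h}\le e^{-h}$.

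Outside these events, let $r^*$ be the largest $r$ with $\nu_k\notin\mathcal B_r^-$. It exists because $\mathcal B_0^-=\emptyset$. If $r^*<J$, then $\nu_k\in\mathcal B^-_{r^*+1}$, and hence $\nu_k\notin\mathcal B^+_{r^*+1}$. Thus the amplitude computed from the left is regular up to $\sigma_{r^*}$, and the amplitude computed from the right is regular down to $\sigma_{r^*+1}$. By Lemma 2.5(3), each is comparable to a constant multiple of $|a|$. With $s^*=\sigma_{r^*}$, formulas (3.6), (3.7) and (3.9) give
$$
\Bigl|\log\frac{|a(s)|}{|a(s^*)|}+\gamma|s-s^*|\Bigr|\le\frac\epsilon2\gamma|s-s^*|+Ch\qquad(0\le s\le L).
$$
Integrating this bound and using (3.2), we get
$$
\Lambda^{-1}e^{-Ch}|a(s^*)|^2\le1\le e^{Ch}|a(s^*)|^2 .
$$
Therefore $\log|a(s^*)|=O(h)$. Finally, $\gamma L=\Gamma_k(1+O(\eta+1/k))$ and $A_k(t)\asymp|a(Lt)|$. The statement follows with $t_k=s^*/L$. ∎

**Remark 3.7.** For cubic splines, the decay rate is $\pi^2k^2/(32n)$. For $m=1$, it agrees with the low-frequency formula for the disordered chain [11]. In both parts of the theorem, the knot values of $f_k$ still have exactly $k-1$ sign changes [6]. Above the threshold, $f_k$ keeps oscillating across the whole interval, but with negligible amplitude away from $t_k$.

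## 4. Size of the Spline Eigenbasis Functions

We now read off the thresholds for consistency and boundedness.

**Corollary 4.1.** *Let $k=k(n)$ satisfy $k/\log n\to\infty$ and $k\log n/n\to0$.*

1. *We have $d_k\to0$ in probability if and only if $k=o(\sqrt n)$.*
2. *We have $\|f_k\|_\infty=O_P(1)$ if and only if $k=O(\sqrt n)$.*
3. *Suppose that $k/\sqrt n\to\infty$. With probability tending to one, $|f_k|\le n/k^2$ outside an interval $I_k$ of length at most $C(n/k^2)\log(k^2/n)$, and*
$$
\int_{I_k}f_k^2=1+o(1),\qquad \|f_k\|_\infty^2\ge\frac{c\,k^2}{n\log(k^2/n)} .
$$

*Proof.* Apply Theorem 3.6(2) with $\epsilon=\frac12$ and $h=\log(k^2/n)$. It gives $|f_k(t)|\le\exp(Ch-\Gamma_k|t-t_k|/2)$. This is at most $e^{-h}$ outside an interval of length $O(h/\Gamma_k)$. Since $\int_0^1f_k^2=1+o(1)$ by (3.2), statement (3) follows. Statements (1) and (2) follow by passing to subsequences and using (3), Theorem 3.6(1), and $\|\varphi_k\|_\infty=O(1)$. ∎

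**Corollary 4.2.** *Given $\epsilon>0$, let $\delta$ be as in Theorem 3.6(2). With probability $1-O(1/n)$, the conclusion of that statement holds with $h=2\log n$ simultaneously for all $k$ with $\sqrt{2n\log n}\le k\le\delta n/\log n$.*

*Proof.* For large $n$, each such index fails with probability at most $2n^{-2}$. Sum over $k$. ∎

## 5. Parity of the Spline Eigenbasis Functions

A uniform sample is symmetric in law, so one may ask whether the alternating parity of [8] persists approximately. We measure parity by
$$
\Pi_k=\int_0^1f_k(t)f_k(1-t)\,dt .
$$
For a function of unit norm, this number is $1$ if the function is even and $-1$ if it is odd. It is $0$ when the even and odd parts have equal norm.

**Theorem 5.1.**

1. *If $k/\log n\to\infty$ and $k=o(\sqrt n)$, then $\Pi_k-(-1)^{k-1}\to0$ in probability.*
2. *If $N/\sqrt n\to\infty$ and $N\log n/n\to0$, then for each $\epsilon>0$, the proportion of indices $k\in(N,2N]$ with $|\Pi_k|>\epsilon$ tends to zero in probability.*

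*Proof.* The eigenfunction $\varphi_k$ belongs to a simple eigenvalue of a symmetric problem, so it is even or odd. It has exactly $k-1$ zeros, all simple [12]. Hence $\varphi_k(1-t)=(-1)^{k-1}\varphi_k(t)$, and (1) follows from Theorem 3.6(1).

For (2), we first show that, with probability tending to one,
$$
\sum_{k\le2N}f_k(t)^2\le CN\qquad(0\le t\le1). \tag{5.1}
$$
Use the notation of Section 3 for the index $2N$, and assume that $\mathcal F$ holds and $|\nu_{2N}|\le R$. Let $g(s)=\sum_{k\le2N}c_kf_k(s/L)$ with $\sum c_k^2=1$. Then
$$
\int_{(0,L)}g^2\,d\mu_0=L_{2N},\qquad \int_0^L(g^{(m)})^2\le2L_{2N}.
$$
On a unit interval $I\subset(0,L)$, flatness gives $|\int_Ig^2\,dW|\le C\eta\|g\|_{H^m(I)}^2$. For small $\eta$, Sobolev's inequality therefore yields
$$
\max_Ig^2\le C\Bigl(\int_Ig^2\,d\mu_0+\int_I(g^{(m)})^2\Bigr)\le CN .
$$
Maximizing over $(c_k)$ proves (5.1).

The estimates in Corollary 4.1(3) are uniform over $k\in(N,2N]$. By Markov's inequality, its conclusions hold for all but $o_P(N)$ of these indices. Consider such an index $k$. If $\frac12\notin I_k$, then $I_k$ is disjoint from its reflection, and $\Pi_k=o(1)$ by the Cauchy–Schwarz inequality. If $\frac12\in I_k$, then $f_k^2$ has integral at least $\frac12$ over $[\frac12-w,\frac12+w]$, where $w=o(1)$ bounds the lengths of all the $I_k$. By (5.1), there are at most $4CNw=o(N)$ indices of the second kind. ∎

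## References

[1] O. Ajanki, F. Huveneers, Rigorous scaling law for the heat current in disordered harmonic chain, *Comm. Math. Phys.* 301 (2011).

[2] P. Bach, Truly optimal low rank thin plate spline smoothing using a truncated Demmler–Reinsch basis, arXiv:2609.30046 (2026).

[3] C. Bernardin, F. Huveneers, S. Olla, Hydrodynamic limit for a disordered harmonic chain, *Comm. Math. Phys.* 365 (2019).

[4] E. Bogomolny, O. Bohigas, C. Schmit, Spectral properties of distance matrices, *J. Phys. A* 36 (2003).

[5] J. Bourgain, M. Goldstein, On nonperturbative localization with quasi-periodic potential, *Ann. of Math.* 152 (2000).

[6] A. Demmler, C. Reinsch, Oscillation matrices with spline smoothing, *Numer. Math.* 24 (1975).

[7] L. Dumaz, C. Labbé, Localization crossover for the continuous Anderson Hamiltonian in 1-d, *Invent. Math.* 235 (2024).

[8] S.-H. Huang, J. C.-H. Lin, S. Tzeng, T.-L. Yuan, Sturm–Liouville-type parity and oscillation of a cubic spline eigenbasis, arXiv:2608.29781 (2026).

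[9] M. Jirak, M. Wahl, Relative perturbation bounds with applications to empirical covariance operators, *Adv. Math.* 412 (2023).

[10] E. Kritchevski, B. Valkó, B. Virág, The scaling limit of the critical one-dimensional random Schrödinger operator, *Comm. Math. Phys.* 314 (2012).

[11] H. Matsuda, K. Ishii, Localization of normal modes and energy transport in the disordered harmonic chain, *Prog. Theor. Phys. Suppl.* 45 (1970).

[12] A. A. Melkman, C. A. Micchelli, Spline spaces are optimal for $L^2$ $n$-width, *Illinois J. Math.* 22 (1978).

[13] L. Pastur, A. Figotin, *Spectra of Random and Almost-Periodic Operators*, Springer, 1992.

[14] B. Rifkind, B. Virág, Eigenvectors of the 1-dimensional critical random Schrödinger operator, *Geom. Funct. Anal.* 28 (2018).

[15] C. Sadel, B. Virág, A central limit theorem for products of random matrices and GOE statistics for the Anderson model on long boxes, *Comm. Math. Phys.* 343 (2016).

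[16] P. Speckman, Spline smoothing and optimal rates of convergence in nonparametric regression models, *Ann. Statist.* 13 (1985).

[17] S. Tzeng, H.-C. Huang, Resolution adaptive fixed rank kriging, *Technometrics* 60 (2018).

[18] F. Utreras, Natural spline functions, their associated eigenvalue problem, *Numer. Math.* 42 (1983).
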